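# The Cost of Preserving the Nearest Neighbors Graph

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask for the least dimension in which any $n$ points of a Euclidean space can be placed so that each point keeps its $m$ nearest neighbors, and keeps its distances to them up to $1+\varepsilon$. The answer depends on the ratio $\Phi$ of the largest to the smallest distance, and can exceed the Johnson–Lindenstrauss dimension. For fixed $m\ge500$, small $\varepsilon$ and $\varepsilon^{-100}\le\Phi\le n$, it is $\varepsilon^{-2}\log^4\Phi\,\log n$ up to a factor $O(\log^3(\varepsilon^{-1}\log\Phi))$. For $m=1$ we find it up to a constant factor for every distortion and every $\Phi\ge2$. For $m=1$ and unrestricted $\Phi$ it is exactly $\lfloor n/2\rfloor$.

**Keywords** Dimension reduction · Nearest neighbors · Aspect ratio

## 1 Introduction

Let $X$ be a finite subset of a Euclidean space in which all distances are different, and let $N(x)$ be the set of the $m$ nearest neighbors of $x\in X$. A map $f:X\to\mathbb R^k$ *preserves the graph* if $\|f(x)-f(y)\|<\|f(x)-f(z)\|$ whenever $y\in N(x)$ and $z\notin N(x)\cup\{x\}$. It has *local distortion* $D$ if
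$$\|x-y\|\le\|f(x)-f(y)\|\le D\|x-y\|\qquad(y\in N(x)).$$
The *aspect ratio* of $X$ is its diameter divided by its smallest distance. Denote by $k_m(n,\Phi,D)$ the least $k$ such that every $X$ with $m<|X|\le n$ and aspect ratio at most $\Phi$ has a map into $\mathbb R^k$ with both properties.

This problem was posed by Schechtman and Shraibman [14], following Abraham, Bartal and Neiman [1]. With sets of bounded aspect ratio they proved a lower bound $\Omega(\log n)$ for $m=1$ and constant $D$. For $m=2$ and $D=1+\varepsilon$, with $\varepsilon\ge n^{-1/3}$ small, they proved $\Omega(\frac{\log n}{\varepsilon^2\log1/\varepsilon})$. This is close to the dimension $O(\varepsilon^{-2}\log n)$ of Johnson and Lindenstrauss [10], which Larsen and Nelson [11] showed to be optimal for preserving all distances.

Later work on local dimension reduction, such as [4, 9], concerns approximate distances, where no lower bound can exceed the one in [10]. If distances are ignored, graphs of bounded degree can be represented by proximity in dimension $O(\log n)$ [7], while preserving the order of all distances may take linear dimension [5]. It is thus natural to expect the bounds of [14] to be nearly final. We show that they are not, and find how far they can be raised.

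For $m=1$ the answer is simple. If $\Phi$ is unrestricted it is $\lfloor n/2\rfloor$ for every $D$ (Proposition 2). For $\Phi\ge2$ it is $\Theta(t\log(1+n/t))$, where $t=1+\log\Phi/\log2D$ (Theorem 3).

Our main result is that, for fixed $m\ge500$, small $\varepsilon$ and $\varepsilon^{-100}\le\Phi\le n$,
$$\Omega\left(\frac{\log^4\Phi\,\log n}{\varepsilon^2\log^3(\varepsilon^{-1}\log\Phi)}\right)\le k_m(n,\Phi,1+\varepsilon)\le O\left(\frac{\log^4\Phi\,\log n}{\varepsilon^2}\right);$$
see Theorems 4 and 8. In particular, for $\Phi=n$ and fixed small $\varepsilon$ the dimension is $(\log n)^{5+o(1)}$.

The fourth power comes from two gains in accuracy. The graph forces the errors made at $t\approx\log\Phi$ different scales to add up, so a typical scale is preserved up to $\varepsilon/t$. It also forces vectors of very different lengths to be almost obtuse. Placing the same directions at random scales and averaging then gives inner products of at most about $\varepsilon/t^2$, to which the rank bound of Sect. 2 applies.

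Logarithms are to base 2.

## 2 Almost Obtuse Vectors Near a Subspace

We need a variant of Theorem 1 of [14] in which the vectors only have a large projection on a subspace. The proof combines the tensor powers of Alon [3] with the use of odd powers in [14].

**Theorem 1** *Let $0<\mu\le1$ and $N^{-1/3}\le\gamma\le\mu^2/5$. Let $u_1,\dots,u_N$ have norm at most $1$ and satisfy $\langle u_i,u_j\rangle\le\gamma$ for $i\ne j$. If their projections on a $k$-dimensional subspace $E$ all have norm at least $\mu$, then*
$$k\ge\Omega\left(\frac{\mu^4\log N}{\gamma^2\log1/\gamma}\right).$$

*Proof* Let $p\ge1$ be the largest integer with $\gamma^{2p+1}\ge1/N$, so that $p\ge\frac{\log N}{5\log1/\gamma}$. Put $\xi=\langle u_i,u_j\rangle$ for independent uniform $i,j$. Since $\mathbb E\xi^{2p+1}=\|\mathbb Eu_i^{\otimes(2p+1)}\|^2\ge0$,
$$\mathbb E|\xi|^{2p+1}\le2\mathbb E\xi_+^{2p+1}\le2(\gamma^{2p+1}+1/N)\le4\gamma^{2p+1}.$$
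Hence $\mathbb E\xi^{2p}\le4\gamma^{2p}$.

The operator $T=\mathbb E\,u_i^{\otimes p}(u_i^{\otimes p})^*$ has $\operatorname{tr}T^2=\mathbb E\xi^{2p}$. Its compression to the symmetric $p$-tensors over $E$ has trace at least $\mu^{2p}$. By the Cauchy–Schwarz inequality,
$$\mu^{4p}\le4\gamma^{2p}\binom{k+p-1}{p}\le\big(4e\gamma^2(1+k/p)\big)^p.$$
As $\mu^4/(4e\gamma^2)\ge2$, we get $k\ge p\mu^4/(8e\gamma^2)$. □

## 3 Preserving One Neighbor

We start with the effect of many scales in its simplest form. Suppose $f$ preserves the graph, $f(0)=0$, $0\in N(x)$ and $z\notin N(x)\cup\{x\}$. Then
$$2\langle f(x),f(z)\rangle\le\|f(z)\|^2.\tag{1}$$

**Proposition 2** *For $D\ge1$ and $n>m$ we have $k_m(n,\infty,D)\ge(n-m)/2$. Moreover, $k_1(n,\infty,D)=\lfloor n/2\rfloor$.*

*Proof* Take $0$ and $x_i=M^ie_i$, $1\le i<n$. By (1), for $m\le i<j$ the cosine of the angle between $f(x_i)$ and $f(x_j)$ is at most $D/M$. Letting $M\to\infty$ gives $n-m$ unit vectors in $\mathbb R^k$ with nonpositive inner products. There are at most $2k$ such vectors [13].

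For $m=1$ the graph is a forest. Its components can be placed far apart, so consider one of them, rooted at an end of its shortest edge. Edge lengths increase away from the root. Suppose we place the points keeping the order of the edge lengths. The graph is then preserved, provided that

(∗) the ends of each path with at least two edges are farther apart than the length of its longest edge.

Split the edges into pairs, with possibly one left over, and give each pair its own coordinate axis. Direct the edges away from the root and lay each along its axis with its original length. Give the two edges of a pair the same direction if one lies between the other and the root, and opposite directions otherwise. No cancellation occurs along any path, so (∗) holds. □

**Theorem 3** *Let $n\ge3$, $\Phi\ge2$, $D\ge1$ and $t=1+\log\Phi/\log2D$. Then $k_1(n,\Phi,D)=\Theta(t\log(1+n/t))$.*

*Proof* For the lower bound let
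$$s=\min\big(1+\lfloor\log(\Phi/2)/\log4D\rfloor,\ \lfloor(n-1)/2\rfloor\big),\qquad N=\lfloor(n-1)/s\rfloor\ge2.$$
Take $0$ and the orthogonal vectors $(4D)^ae_{a,i}$, $a\in[s]$, $i\in[N]$, with slightly perturbed lengths. Let $u_{a,i}$ be their normalized images, where $f(0)=0$.

By (1), distinct vectors with the same $a$ have inner product at most $1/2$, and $\langle u_{a,i},u_{b,j}\rangle\le4^{-|a-b|}$ for $a\ne b$. Thus $\|\sum_au_{a,i_a}\|^2\le2s$ for every choice of the $i_a$. Let $G$ be a standard Gaussian vector in $\mathbb R^k$. Sudakov's inequality [12] says that the expected maximum of $\langle G,\cdot\rangle$ on $N$ points at mutual distances at least $1$ is $\Omega(\sqrt{\log N})$. Therefore
$$\Omega\big(s\sqrt{\log N}\big)\le\mathbb E\sum_a\max_i\langle G,u_{a,i}\rangle\le\sqrt{2sk},$$
and $k=\Omega(s\log N)=\Omega(t\log(1+n/t))$.

For the upper bound, let the smallest distance be $1$ and split the edges of a component into at most $t$ bands of lengths $[(2D)^b,(2D)^{b+1})$. Replace each length $(2D)^{b+x}$, $0\le x<1$, by $D(2D)^b2^x$. This keeps the order and multiplies lengths by factors in $[1,D]$. Within a band the new lengths differ by a factor of at most $2$.

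First lay the edges along orthogonal axes. A path meets a band of $n_b$ edges in at most two subpaths, so the vectors joining ends of paths have at most $(n_b+1)^4$ projections on that band. By [2], a normalized sign matrix with $O(\log(1+n_b))$ rows keeps at least $0.9$ of each of their squared norms. Its columns are unit vectors, so it keeps the edge lengths exactly.

Apply these matrices with orthogonal ranges. If the longest edge of a path shares its band with another edge of the path, (∗) follows from $0.9\cdot\frac54>1$. Otherwise it follows because another band contributes a nonzero vector. Finally, $\sum_b\log(1+n_b)\le t\log(1+n/t)$. □

## 4 Preserving Several Neighbors

The dimension in Theorem 3 stays bounded as $D\to1$. With more neighbors, the accuracy and the number of scales reinforce each other.

**Theorem 4** *There are absolute constants $c,\varepsilon_0>0$ such that, if $0<\varepsilon\le\varepsilon_0$, $\varepsilon^{-100}\le\Phi\le n$ and $500\le m\le n^{1/4}$, then*
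$$k_m(n,\Phi,1+\varepsilon)\ge\frac{c\,\log^4\Phi\,\log n}{\varepsilon^2\log^3(\varepsilon^{-1}\log\Phi)}.$$

### 4.1 Turning Ties into Equations

A *frame* is a finite Euclidean set $Y$, divided into *heavy* and *light* points, with the following structure. For light $x$, let $r(x)$ be the distance from $x$ to the nearest heavy point. Call $y$ *interior* to $x$ if $0<\|x-y\|<r(x)$. Some ordered pairs $(x,y)$, with $x$ light and $\|x-y\|=r(x)$, are designated as *bars*, and some bars are designated as *strict*. We require that:

- each light point has a bar to a heavy point;
- each light point has at most $150$ interior points and outgoing bars in total;
- strict bars join light points with equal values of $r$, and form no directed cycle.

**Lemma 5** *Let $Y$ be a frame, $m\ge500$ and $\eta>0$. There is a set $X$ of at most $(m+1)|Y|$ points, with distinct distances in $[\eta/2,\operatorname{diam}Y+2\eta]$, with the following property. If $f:X\to\mathbb R^k$ preserves the graph and has local distortion $1+\varepsilon\le2$, then there are $g:Y\to\mathbb R^k$ and numbers $\rho(x)$ such that, for light $x$:*

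(a) *$\|g(x)-g(y)\|=\rho(x)+O(\eta)$ if $(x,y)$ is a bar;*

(b) *$\|g(x)-g(y)\|\ge\rho(x)-O(\eta)$ if $\|x-y\|\ge r(x)$;*

(c) *$\|x-y\|\le\|g(x)-g(y)\|+O(\eta)\le(1+\varepsilon)\|x-y\|+O(\eta)$ if $(x,y)$ is a bar or $y$ is interior to $x$;*

(d) *$\rho(y)\le\rho(x)$ if $(x,y)$ is a strict bar.*

*Proof* Replace each light $x$ by copies $x_0,x_1,x_2$ and each heavy $x$ by copies $x_0,\dots,x_m$. Move every copy by $\eta/\sqrt2$ in its own new orthogonal direction. This adds $\eta^2$ to all squared distances and makes the points affinely independent. As in [5], an arbitrarily small perturbation now breaks the ties among distances in any order we like.

Number the light points so that $\pi(x)>\pi(y)$ on each strict bar $(x,y)$. For each bar $(x,y)$, let $x$ choose $y_0$ if the bar is strict and $y_1$ otherwise. The chosen points, the copies of points interior to $x$, and $x_1,x_2$ number at most $452$. Bring this number to $m$ by letting $x$ choose further copies of a heavy point to which it has a bar, avoiding the copy with index $2$.

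Give the pairs $\{x_0,z\}$, with $z$ chosen by $x$, priority $\pi(x)$, and all other pairs priority $\infty$. Break ties in increasing order of priority. If another point $y$ chooses $x_0$, then $\pi(y)>\pi(x)$. So $N(x_0)$ consists exactly of the $m$ points just listed.

Put $g(y)=f(y_0)$, and let $\rho(x)$ be the largest distance from $f(x_0)$ to the image of one of its neighbors. Copies of one point are mutual neighbors, so their images are within $O(\eta)$. In (b) the copy $y_2$ is outside $N(x_0)$, in (c) some copy of $y$ is inside it, and in (a) both hold. In (d), $y_0\in N(x_0)$ and $x_0\notin N(y_0)$. □

### 4.2 The Example

Fix a small absolute constant $\lambda$, and then a sufficiently small $\varepsilon_0\le\lambda^2$. Except when we count points or bound the aspect ratio, constants in $O(\cdot)$ do not depend on $\lambda$.

Put $J=\lceil2\log(\varepsilon^{-1}\log^2\Phi)\rceil$. Let $t'$ be the largest power of two with $t:=Jt'\le\frac1{10}\log\Phi$, and $N$ the largest power of two not exceeding $n^{1/5}$. Set
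$$\theta=\varepsilon/t,\qquad A_a=\lambda^32^{(a-t)/2},\qquad\eta=A_0\theta/t.$$
Then $2^{-J/2}\le\theta/t$ and $N\ge8(t/\theta)^3$.

The set of *indices* is $I=\{0,\dots,J-1\}\times\mathbb F_N$. For each affine bijection $\varphi$ of $\mathbb F_N$ there is a *hub* $h=\lambda e_\varphi$. The vectors $e_\varphi$ and $e_i$, $i\in I$, are orthonormal.

Fix a map $\chi:\mathbb F_N\to\{0,\dots,t'-1\}$ with fibers of equal size. The *level* of $i=(\sigma,y)$ at $h$ is $\sigma+J\chi(\varphi(y))$. Each level $0,\dots,t-1$ receives $N/t'$ indices. Two distinct indices with the same $\sigma$ share a level at no more than a $1/t'$ fraction of the hubs. At the other hubs their levels differ by at least $J$.

Recall that, for an orthonormal basis $d_1,\dots,d_4$, the root system $F_4$ has $24$ short roots $\pm d_j$, $\frac12(\pm d_1\pm d_2\pm d_3\pm d_4)$, and $24$ long roots $\pm d_j\pm d_l$. Take such a basis $(d^a_j)$ for each level, with $d_2^{a+1}=(d_3^a+d_4^a)/\sqrt2$ and all other basis vectors in new orthogonal directions.

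The heavy points are $0$, the hubs, and the points $2e_i$. The light points are of three kinds.

**1. Links.** These are $h/2$ for each hub, and $\frac45e_i,e_i,\frac65e_i$ for each index. Each has bars to its nearest heavy points.

**2. Towers.** For each hub $h$ and level $a$, take the *root points* $h+A_az$, where $z$ is a root of level $a$. Each has bars to $h$ and to all root points of the same hub and level at distance $A_a\|z\|$. We name four of them:
$$s^\pm=h\pm A_ad_1^a,\qquad l^\pm=h+A_a(d_1^a\pm d_2^a).$$
For each index $i$ of level $a$ at $h$, add the point
$$v_i=v_{h,i}=h+A_a(d_1^a+e_i),$$
with bars to $h,l^+,l^-$. Add a directed path of strict bars that starts at $l^+$ and visits all these $v_i$.

**3. Probes.** Fix $h$ and $i$, and write $A=A_a$ for the level $a$ of $i$ at $h$. Put $\xi=1+\lambda^2/4$. If $\nu$ is a unit vector in a new direction, then $p=h+\xi e_i+H\nu$ is at distance $R=\sqrt{\xi^2+H^2}$ from both $h$ and $2e_i$. The point $p'=p+\tau(2e_i-p)$ is at distance $(1-\tau)R$ from both $v_i$ and $2e_i$, where
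$$\tau=\frac{2A(\xi-A)}{2A(\xi-A)+\|2e_i-v_i\|^2}=\frac A2(1+O(\lambda)).$$

Take $L=\lceil\lambda/\tau\rceil$ such pairs $p_j,p_j'$, with $H_1=1+\lambda$ and $R_j=(1-\tau)R_{j+1}$. Then $1+\lambda\le H_j\le1+O(\lambda)$. Choose $\langle\nu_j,\nu_{j+1}\rangle=O(\lambda)$ so that $\|p_j-p'_{j+1}\|=R_j$, and let all other pairs of $\nu$'s be orthogonal. This is possible because the Gram matrix is diagonally dominant. Add bars from $p_j$ to $h$ and $2e_i$, bars from $p_j'$ to $v_i$ and $2e_i$, and strict bars $(p_j,p'_{j+1})$.

To see that this is a frame, we list the possible interior points.

- *Links.* No $y\in Y$ has $\langle y,y-h\rangle<0$, so none is interior to $h/2$. The open unit ball about $e_i$ contains the open balls of radius $\frac45$ about $\frac45e_i$ and $\frac65e_i$. Its only points in $Y$ are these three links.

- *Towers.* A tower point $x$ has $r(x)=\|x-h\|\le\lambda^3$, so its interior points belong to the same tower. Such a point $y\ne x$ is interior exactly when $2\langle x-h,y-h\rangle>\|y-h\|^2$. This never holds for $y=v_i$. For root points it can hold only on the same or an adjacent level, which leaves at most $144$ candidates, including the targets of bars.

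- *Probes.* The open ball of radius $R_j$ about $p_j$ contains a non-probe $y$ only if $\|h+\xi e_i-y\|<\xi$. This leaves only $v_{h,i}$ and the three links on the $e_i$ axis. A probe whose direction $\nu$ is orthogonal to $\nu_j$ is at squared distance at least $H_j^2+(1-\lambda^3)^2(1+\lambda)^2\ge R_j^2$, which leaves five other probes. The ball of radius $(1-\tau)R_j$ about $p_j'$ lies inside this ball.

The frame has bounded diameter and $O(N^3J2^{t/2})=O(n^{0.7})$ points, and $1/\eta=O(\Phi^{0.07})$. So the set $X$ of Lemma 5 has at most $n$ points and aspect ratio at most $\Phi$.

### 4.3 Analysis of the Example

Let $f,g,\rho$ be as in Lemma 5. With a hub $h$ fixed, write $\bar x=g(x)-g(h)$. For an index $i$ of level $a$ at $h$, define
$$u_{h,i}=(\bar v_i+\bar s^-)/A_a.$$
By (c), $\|u_{h,i}\|\le3$.

**Lemma 6** *For each hub $h$, at least three quarters of the indices can be declared good so that the following hold. If $i$ is good, then*
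$$\|u_{h,i}-(\bar v_i-\bar s^+)/A_a\|=O(\sqrt\theta).$$
*For distinct good $i,j$, the product $\langle u_{h,i},u_{h,j}\rangle$ is at most $O(\theta)$ if their levels agree, and at most $O(\theta/t)$ if their levels differ by at least $J$.*

*Proof* For points $x,y$ of the tower with $\|x-y\|\ge r(x)$, (a) and (b) give
$$2\langle\bar x,\bar y\rangle\le\|\bar y\|^2+O(\eta\,r(x)),\quad\text{with equality if $(x,y)$ is a bar.}\tag{2}$$
Apply this with $x$ one of $v_i,s^-$ on the higher level and $y$ one of $v_j,s^-$ on the lower level. Since $2^{-J/2}\le\theta/t$, this gives the last assertion.

Now fix a level $a$ and measure lengths in units of $A_a$, so that the error in (2) is $O(\theta)$. Roots of equal length at angle $60^\circ$ have bars in both directions, and these connect all roots of that length. Hence the images of the short and long roots have norms $\alpha_a+O(\theta)$ and $\beta_a+O(\theta)$. Here $\alpha_a$ and $\beta_a$ are the norms corresponding to $d_2^a$ and $d_3^a+d_4^a$.

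Put $\delta_a=2\alpha_a^2-\beta_a^2$. Since $\beta_a=\sqrt2\alpha_{a+1}$, the sum of the $\delta_a$ telescopes, and (c) gives $\sum_a\delta_a=O(\varepsilon)$.

Consider the short roots $s_1=d_1$, $s_{2,3}=\frac12(d_1+d_2+d_3\pm d_4)$ and the long roots $l_j=d_1+d_{j+1}$, $j=1,2,3$. All the pairs $(s_j,s_{j'})$, $(l_j,l_{j'})$ with $j\neq j'$, and all $(s_j,l_{j'})$, correspond to bars. Expanding by (2), their images satisfy
$$\begin{aligned}\|\bar s_1+\bar s_2+\bar s_3-\bar l_1-\bar l_2\|^2&=3\delta_a+O(\theta),\\ \|2\bar s_1+2\bar s_2-\bar l_1-\bar l_2-\bar l_3\|^2&=6\delta_a+O(\theta).\end{aligned}\tag{3}$$
(This is a stress argument in the sense of [6].) So $\delta_a\ge-O(\theta)$ on every level, and $\delta_a=O(\theta)$ on at least seven eighths of them. We use only the latter levels.

The two combinations in (3) vanish on the roots themselves. By symmetry there is such a relation for each triangle and each edge of the $24$-cell formed by the short roots. These relations span all linear relations among the roots. Indeed, a function satisfying them agrees with a linear function on the five roots of each relation. For an incident edge and triangle the two linear functions coincide, because $s_1,s_2,l_1,l_2$ is a basis. The incidence graph is connected and every root occurs, so the function is linear.

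Consequently each fixed linear relation among the roots holds for their images up to $O(\sqrt\theta)$. Put
$$o=(\bar l^++\bar l^-)/2,\qquad w=o+\bar s^-,\qquad y_i=\bar v_i-o.$$
Then $\|o-\bar s^+\|$ and $\|w\|$ are $O(\sqrt\theta)$. Since $u_{h,i}=y_i+w$, the first assertion follows.

By (2), both $\langle o,\bar s^+\rangle$ and $\langle o,\bar v_i\rangle$ equal $\beta_a^2/2+O(\theta)$. Hence
$$\|o\|^2=\|o-\bar s^+\|^2+\beta_a^2-\alpha_a^2+O(\theta)=\beta_a^2/2+O(\theta).$$
By (d), $\rho(v_i)\le\rho(l^+)$, so (2) also gives $\langle\bar v_i,\bar v_j\rangle\le\beta_a^2/2+O(\theta)$. Together these yield $\langle y_i,y_j\rangle\le O(\theta)$ for $i\ne j$.

The mean of any $\lceil1/\theta\rceil$ of the $y_i$ therefore has norm $O(\sqrt\theta)$. It follows that $\langle y_i,w\rangle\le O(\theta)$ for all but $1/\theta\le N/(8t')$ indices of the level. Declare these indices good, and expand $\langle y_i+w,y_j+w\rangle$. □

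The next lemma shows that different hubs cannot use unrelated directions for the same index, however small the scale.

**Lemma 7** *The vector $g_i=g(e_i)-g(0)$ has norm $1+O(\lambda)$. If $i$ has level $a$ at $h$, then $\langle g_i,\bar v_i-\bar s^+\rangle\ge(1-O(\sqrt\lambda))A_a$.*

*Proof* Among any three consecutive points of $0,\frac45e_i,e_i,\frac65e_i,2e_i$, all distances are preserved up to $O(\varepsilon)$, by (c). So the affine relation among them holds in the image up to $O(\sqrt\varepsilon)=O(\lambda)$. The link $h/2$ gives $\|g(h)-g(0)\|=O(\lambda)$. Thus $\|g_i\|=1+O(\lambda)$, and $\bar e_i$ and $T=g(2e_i)-g(h)$ are within $O(\lambda)$ of $g_i$ and $2g_i$, respectively.

By (c), $\|\bar p_j-\bar e_i\|\le1+O(\lambda)$. By (b), $\|\bar p_j-\bar p_{j'}\|\ge\sqrt2-O(\lambda)$ for $|j-j'|\ge2$. Writing $\mathbb E$ for the average over $j\in[L]$, and using $L\ge1/\lambda$, we get
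$$\|\mathbb E\bar p_j-g_i\|=O(\sqrt\lambda).\tag{4}$$

Put $A=A_a$ and $S_j=\bar p_j-\bar p_j'$, and let $z_j$ be the unit vector in the direction of $\bar p_j-T$. Note that $\eta\le\lambda^2A$. By (c), $\|S_j\|=(1+O(\lambda))A/\sqrt2$. Convexity of the norm and (a) give
$$\langle z_j,S_j\rangle\ge\rho(p_j)-\rho(p_j')-O(\eta).$$
By (d), $\rho(p'_{j+1})\le\rho(p_j)$. So, with $R_0=(1-\tau)R_1$,
$$\sum_j\langle z_j,S_j\rangle\ge R_L-(1+\varepsilon)R_0-O(L\eta)=(1-O(\lambda))LA/\sqrt2.$$
Here we used $R_L-R_0=\sum_j\tau R_j=\Theta(\lambda)$ and $\varepsilon\le\lambda^2$. It follows that
$$\mathbb E\|S_j-Az_j/\sqrt2\|^2=O(\lambda A^2).\tag{5}$$

The bars from $p_j$ and $p_j'$ give
$$\|\bar p_j\|^2=\|\bar p_j-T\|^2+O(\eta),\qquad\|\bar p_j'-\bar v_i\|^2=\|\bar p_j'-T\|^2+O(\eta).$$
The first implies $\langle z_j,T\rangle=-\sqrt2+O(\lambda)$. Subtracting the two gives $\langle\bar p_j,\bar v_i\rangle=-\langle S_j,T\rangle+O(A^2+\eta)$. By (5), then, $\mathbb E\langle\bar p_j,\bar v_i\rangle=(1+O(\sqrt\lambda))A$.

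On the other hand, $s^+$ is not interior to $p_j$, so $\langle\bar p_j,\bar s^+\rangle\le O(A^2+\eta)$ by (a) and (b). Now use (4). □

*Proof of Theorem 4* By Lemmas 6 and 7, $\langle g_i,u_{h,i}\rangle\ge1/2$ whenever $i$ is good for $h$. Replace all the other $u_{h,i}$ by $0$.

Choose $\sigma$ so that at least three quarters of the pairs $(h,i)$ with $i\in\{\sigma\}\times\mathbb F_N$ are good. At least $N/2$ of these indices are good for at least half of the hubs. For these indices put
$$U_i=\frac1{3\sqrt M}(u_{h,i})_h\in(\mathbb R^k)^M,$$
where $M$ is the number of hubs.

Then $\|U_i\|\le1$. By Lemma 6, the inner products of distinct $U_i$ are at most $\gamma=C\theta/t'=C\varepsilon J/t^2$, for an absolute $C\ge1$. The projection of $U_i$ on the diagonal copy of $\mathbb R^k$ has norm
$$\frac1{3M}\Big\|\sum_hu_{h,i}\Big\|\ge\frac1{12\|g_i\|}\ge\frac1{15}.$$
Theorem 1 applies, and gives $k=\Omega\big(t^4\log N/(\varepsilon^2J^3)\big)$. □

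## 5 A Matching Upper Bound

We now show that Theorem 4 has the right powers of $\varepsilon$, $\log\Phi$ and $\log n$, even if more is asked of the map.

**Theorem 8** *Fix $m\ge1$. Let $0<\varepsilon\le1$ and $\Phi\ge2$. Let $X$ have $n>m$ points, distinct distances, and aspect ratio at most $\Phi$. There is a map of $X$ into $\mathbb R^k$, $k=O_m(\varepsilon^{-2}\log^4\Phi\,\log n)$, that preserves all distances up to $1+\varepsilon$ and preserves the ordered list of the $m$ nearest neighbors of every point.*

We first bend $X$ using Gaussian kernels, as in [4, 8]. We then project it, and cancel the errors on the edges exactly.

Let the smallest distance be $1$, and put $t=\log\Phi$ and $q=m^3+m$. Let $K$ be a large power of two depending on $m$. In this section constants may depend on $m$, but they depend on $K$ only when we write $O_K$.

Put $G_{y,\ell}(x)=e^{-\|x-y\|^2/\ell^2}$. This kernel is positive definite, so it equals $\langle\phi_\ell(x),\phi_\ell(y)\rangle$ for some unit vectors $\phi_\ell(x)$. Define
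$$F(x)=x\oplus\bigoplus_{\ell,j}\sqrt{\theta/j}\;\ell\,\phi_{\ell/\sqrt j}(x).$$
Here $j\in[q]$, $\ell$ runs over the powers of two in $[K^{-4}/2,\Phi]$, and $\theta$ is $\varepsilon$ divided by the number of pairs $(\ell,j)$, which is $O_K(t)$. Then $\|F(x)-F(y)\|=\omega(\|x-y\|)$, where $\omega$ is strictly increasing and $d\le\omega(d)\le(1+\varepsilon)d$.

For a real function write $\|\psi\|_R=\max(\sup|\psi|/R,\operatorname{Lip}\psi)$.

**Lemma 9** *Let $Q\subset X$, $1\le|Q|\le q$, and $1\le R\le\Phi$. There are a linear operator $\mathcal I$, extending functions from $Q$ to $X$, and a function $0\le Z\le O(R)$ vanishing on $Q$, such that:*

1. *$\mathcal Ia=\langle w,F(\cdot)\rangle$, with $w$ linear in $a$ and $\|w\|=O_K(\|a\|_R/\sqrt\theta)$. Also $Z=\langle w',F(\cdot)\rangle$, with $\|w'\|=O_K(\sqrt{t/\theta})$.*
2. *$\|\mathcal Ia\|_R=O(K^4\|a\|_R)$, and $Z(z)=\Omega(\operatorname{dist}(z,Q))$ if $\operatorname{dist}(z,Q)<R/K^3$.*
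3. *The restriction of $\mathcal Ia$ to $\{\operatorname{dist}(\cdot,Q)\ge R/K^3\}$ has $\|\cdot\|_R=O(K^4e^{-K}\|a\|_R)$. The restriction of $Z$ to $\{\operatorname{dist}(\cdot,Q)\ge R/K\}$ has $\|\cdot\|_R=O(e^{-K})$.*

*Proof* Call $\ell\prod_{y\in S}G_{y,\ell}$, for $\emptyset\ne S\subset Q$, an *atom* of width $\ell$. It is a multiple, by at most $\ell$, of one Gaussian of width $\ell/\sqrt{|S|}$. So it equals $\langle w,F(\cdot)\rangle$ for a vector $w$ of norm $O(1/\sqrt\theta)$ in the summand $(\ell,|S|)$. Its norm $\|\cdot\|_\ell$ is $O(1)$, and is $O(e^{-b})$ on $\{\operatorname{dist}(\cdot,Q)\ge b\ell\}$ for $b\ge1$.

Let $\ell_0$ be the power of two in $(R/2K^4,R/K^4]$. We interpolate $a$ at the points $y_1,y_2,\dots$ of $Q$ in turn. At step $i$, let $\ell$ be the largest power of two not exceeding $\ell_0$ or the distance from $y_i$ to the earlier points. Add the multiple of
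$$\ell\,G_{y_i,\ell}\prod_{j<i}(1-G_{y_j,\ell})$$
that corrects the value at $y_i$. This function vanishes at the earlier points and is at least $2^{-q}\ell$ at $y_i$. By induction the residual has $\|\cdot\|_{\ell_0}=O(\|a\|_{\ell_0})$ and vanishes at the earlier points. So the coefficient is $O(\|a\|_{\ell_0})=O(K^4\|a\|_R)$. The claims about $\mathcal I$ follow.

Put $P_\ell=\prod_{y\in Q}(1-G_{y,\ell})$ and $\Lambda=K^2\ell_0$. Let
$$Z=\sum_{1\le\ell\le\Lambda}\ell(P_\ell-P_\Lambda),$$
summed over powers of two. Each term is nonnegative and vanishes on $Q$. Moreover, $Z$ is a combination of $O(1)$ atoms of each width, with bounded coefficients, which gives 1 and 3. If $1\le s=\operatorname{dist}(z,Q)<R/K^3$, the term with $s/2<\ell\le s$ is at least $\frac s2(2^{-q}-4/K^2)$. □

*Proof of Theorem 8* **Clusters.** Let $r(x)$ be the distance from $x$ to its $m$th neighbor; this function is $1$-Lipschitz. Join $x$ and $y$ if $\|x-y\|\le\max(r(x),r(y))/(8m)$, and call the components *clusters*.

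A connected set of $m+1$ points would have diameter at most one eighth of its largest $r$, which is impossible. So each cluster $C$ has at most $m$ points. With $R_C=\max_Cr$, we get
$$\operatorname{diam}C\le R_C/8,\qquad\operatorname{dist}(C,X\setminus C)\ge R_C/(10m).\tag{6}$$

Let $Q_C$ be the union of $C$ and all clusters that contain a neighbor of a point of $C$. Write $R_x=R_C$ and $Q_x=Q_C$ for $x\in C$. Then $|Q_x|\le q$, and every $y\in Q_x$ satisfies $\|x-y\|\le2R_x$ and $R_y\le3R_x$.

**A family of maps.** Let $\kappa=c\theta/t$. We choose constants in the following order: $M_0$ large, then $K$ large, then $c$ small. Let $\mathcal A$ be the compact convex set of families of functions $a_x:Q_x\to\mathbb R$ such that $a_x(x)=0$ and, for $x,x'$ in the same cluster,
$$\|a_x\|_{R_x}\le M_0\kappa R_x,\qquad\|a_x-a_{x'}\|_{R_x}\le M_0\kappa\|x-x'\|.\tag{7}$$

Apply Lemma 9 to each $(Q_C,R_C)$. For $a\in\mathcal A$ and $x\in C$, put
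$$\Psi_x=\mathcal I_Ca_x-\kappa K^5R_CZ_C=2\langle w_x,F(\cdot)\rangle.$$
By (6) and (7), $x\mapsto w_x$ has Lipschitz constant $O_K(\kappa\sqrt{t/\theta})\le\sqrt\kappa/2$. On the set $\{\operatorname{dist}(\cdot,Q_C)\ge R_C/K\}$ we have
$$\|\Psi_x\|_{R_C}\le\kappa R_C/K,\qquad\|\Psi_x-\Psi_{x'}\|_{R_C}\le\kappa\|x-x'\|/K\qquad(x,x'\in C).\tag{8}$$

As $a$ varies, $F(x)+w_x$ stays in a fixed subspace of dimension at most $q+2$. Apply the linear map of [10] to nets in the sums of any four of these subspaces. This gives a linear map $\Pi$ into dimension
$$O(\kappa^{-2}\log n)=O_K(\varepsilon^{-2}t^4\log n)$$
that preserves inner products of unit vectors in each such sum up to $\kappa/36$.

Put $f(x)=\Pi(F(x)+w_x)$. Since $\Psi_x(x)=0$,
$$\begin{aligned}\|f(x)-f(z)\|^2&=(1-\kappa)\,\omega(\|x-z\|)^2+U(x,z),\\ U(x,z)&=B(x,z)-\Psi_x(z)-\Psi_z(x).\end{aligned}\tag{9}$$
Here $B(x,z)$ is the sum of $\kappa\|F(x)-F(z)\|^2$, $\|w_x-w_z\|^2$, and the error made by $\Pi$. Each of these is a quadratic form in the increment of a Lipschitz map. Hence
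$$\begin{gathered}\tfrac12\kappa\|x-z\|^2\le B(x,z)\le5\kappa\|x-z\|^2,\\|B(x,z)-B(x,y)|\le5\kappa\|y-z\|(\|x-y\|+\|x-z\|),\\|B(x,y)-B(x,y')-B(x',y)+B(x',y')|\le10\kappa\|x-x'\|\|y-y'\|.\end{gathered}\tag{10}$$

**Making the edges exact.** For $y\in Q_x$ define
$$a'_x(y)=\begin{cases}B(x,y)/2,&x\in Q_y,\\B(x,y)-\Psi_y(x),&x\notin Q_y.\end{cases}$$
We claim that $a'\in\mathcal A$.

Which case applies depends only on the two clusters. In the first case $R_y\ge R_x/3$. So by (6) the coefficient of $B$ is an $O(1/R_x)$-Lipschitz function of $y$. By (10), the terms involving $B$ satisfy (7) with $O(1)$ in place of $M_0$.

In the second case $\operatorname{dist}(x,Q_y)\ge R_x/(10m)\ge R_y/K$, so (8) applies to $\Psi_y$ on the cluster of $x$. As $R_y\le3R_x$, it gives the bounds required in (7), with constant $O(1)$, when $y$ varies within one cluster. For $y,y'$ in different clusters, estimate the two terms separately and use $R_y,R_{y'}\le10m\|y-y'\|$.

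None of these constants depends on $M_0$ or $K$, which proves the claim. The map $a\mapsto a'$ is continuous, so it has a fixed point by Brouwer's theorem. Fix it. Then $U(x,y)=0$ whenever $y\in Q_x$.

**The remaining pairs.** Let $z\notin Q_x$ and $x\notin Q_z$. We show that $U(x,z)>0$.

Suppose first that $\operatorname{dist}(z,Q_x)\ge R_x/K^3$ and $\operatorname{dist}(x,Q_z)\ge R_z/K^3$. Since $Z\ge0$, Lemma 9 and (6) give
$$\Psi_x(z)+\Psi_z(x)\le\kappa(R_x^2+R_z^2)/K=O(\kappa\|x-z\|^2/K).$$
By (10), $U(x,z)>0$.

Otherwise we may assume that the point $y\in Q_x$ nearest to $z$ has $s=\|y-z\|<R_x/K^3$. By (6), $R_y,R_z\le10ms$. In particular, neither $y$ nor $z$ is in the cluster of $x$. The distances from $x$ to $Q_y$ and $Q_z$ are thus at least $R_x/(10m)-20ms$, and (8) gives $|\Psi_y(x)|+|\Psi_z(x)|=O(\kappa s^2)$. By Lemma 9 and (10),
$$U(x,z)=U(x,z)-U(x,y)\ge\kappa R_xs\big(\Omega(K^5)-O(K^4)\big)>0.$$

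We have shown that $\|f(x)-f(z)\|\ge\sqrt{1-\kappa}\,\omega(\|x-z\|)$ for all pairs, with equality when $z\in N(x)$. So the ordered lists are preserved. Finally, Lemma 9, (6) and (10) give $U(x,z)=O_K(\kappa\|x-z\|^2)$. By (9) the distortion is $1+O(\varepsilon)$, and it remains to rescale $f$ and $\varepsilon$. □

**Remarks**

1. The lower bounds need the graph to be preserved exactly, as in Theorem 8 of [14]. If a neighbor may end up farther than a non-neighbor by a factor $1+\varepsilon$, then $O(\varepsilon^{-2}\log n)$ dimensions suffice by [10].
2. We have not tried to reduce the constant $500$. For $2\le m<500$ we do not know the correct power of $\log\Phi$.
3. We do not know whether the factor $\log^3(\varepsilon^{-1}\log\Phi)$ can be removed from Theorem 4, or whether the fourth power persists when $\Phi$ is superpolynomial in $n$.
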